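# Sharp Stability of Location Estimation by Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $n$ locations in $\mathbb R^d$ from unsigned pairwise lines, each perturbed arbitrarily by at most $\epsilon$. Özyeşil, Singer and Basri proposed a semidefinite relaxation (SDR) for this problem and proved that it is stable. For random locations on a random graph, their bounds are at least of order $n\epsilon$ for the matrix solution and $n^2\epsilon$ for the rounded locations.

We first improve their theorem for every parallel rigid formation. We then take $d\ge3$, independent locations with a bounded, compactly supported density, and a graph $G(n,p)$ with $D=np\gtrsim\log n$. Put $\chi=1+\sqrt{D\epsilon^d}$ if $p\le1/2$, and $\chi=1+n\epsilon^d$ if $p=1$. At every noise level, the worst-case fraction of the trace of the solution that lies off the true configuration has order exactly $\min\{1,\epsilon^2\chi\}$. When this fraction is small, the matrix error and the location error are $O(\epsilon\sqrt{\log 2\chi})$, while no estimator can guarantee an error of smaller order than $\epsilon$. We also exhibit a range of noise levels in which every solution has both high rank and a large spectral gap.

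## 1. Introduction

In structure from motion, once the camera orientations are known, a pair of overlapping images determines the line through the two camera centers. It does not determine the distance between them. One is thus led to estimate points $t_1,\dots,t_n\in\mathbb R^d$, up to translation and signed scale, from noisy observations of the lines joining some of their pairs.

**Existing Guarantees:** Least squares estimates for this problem tend to cluster on irregular data. To prevent this, Özyeşil, Singer and Basri [12] required every measured pair to be at distance at least one, and relaxed the resulting problem to a semidefinite program. Their main theorem, recalled in (2.3) below, bounds the error by a multiple of the noise level. The multiplier grows with the size of the graph and with the inverse length of its shortest edge. They remark that the bound is loose. They also observe numerically that solutions have rank one at low noise and keep a large spectral gap at higher noise.

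Later work introduced other estimators [11] and proved exact recovery when part of the measurements is corrupted [2, 5, 9, 10]. Those results do not concern the SDR, and we know of no subsequent improvement of its stability theorem.

**Main Contributions and Broader Context:** We keep the program, the rounding and the noise model of [12].

(i) For every parallel rigid formation, we prove a bound that implies the theorem of [12] and need not involve the shortest edge (Theorem 2.1). We also give an explicit condition for rank-one solutions (Proposition 2.3).

(ii) Our main result, Theorem 3.1, concerns random formations. It determines, up to constants and for all $\epsilon$, the worst-case value of the quantity through which [12] bounds the error.

(iii) In the same setting, it replaces the bounds $n\epsilon$ and $n^2\epsilon$ by $\epsilon\sqrt{\log2\chi}$. This holds for $\epsilon\lesssim D^{-1/(d+4)}$ if $p\le1/2$, and for $\epsilon\lesssim n^{-1/(d+2)}$ on the complete graph. For $\epsilon\lesssim D^{-1/d}$ the bound is $O(\epsilon)$, which is optimal.

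The factor $\chi$ arises because, in a small region of space, the distance constraints ask for a vector coloring in the sense of Karger, Motwani and Sudan [7]. The vector chromatic number of a random graph of degree $k$ has order $\sqrt k$ [4, 6], and we use the spectral constructions behind this fact. The new step is to compare the optimal cost at two spatial scales, with relative precision $1/\chi$, uniformly over the noise.

**Organization of the Paper:** Section 2 treats general formations, Section 3 treats random ones, and Section 4 lists what remains open. The main theorem is proved in Appendices A–C.

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|$ for the operator norm. Eigenvalues are in increasing order, and $J$ is an all-ones matrix. Positive and negative parts are denoted by $x^\pm\ge0$. For $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$, let $|x|_{(q)}=(\frac1n\sum_i|x_i|^q)^{1/q}$. We call $x$ *centered* if $\sum_ix_i=0$.

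## 2. Location Estimation

### 2.1. Parallel Rigidity

Let $G$ be a graph on $n\ge3$ vertices, with edge set $E$ of size $m$, adjacency matrix $A$ and Laplacian $L_G$. Let $t\in\mathbb R^{dn}$ be the centered vector of the distinct true locations, and put
$$\ell_{ij}=|t_i-t_j|,\qquad \gamma^0_{ij}=(t_i-t_j)/\ell_{ij},\qquad Q^0_{ij}=I_d-\gamma^0_{ij}(\gamma^0_{ij})^T .$$
Define the symmetric matrix $L^0$ by $x^TL^0x=\sum_{ij\in E}|Q^0_{ij}(x_i-x_j)|^2$. Its kernel contains $t$ and the translations. The formation is *parallel rigid* if these span the kernel, that is, if $\lambda:=\lambda_{d+2}(L^0)>0$. We write $\Lambda=\|L_G\|$.

### 2.2. The SDR

**Noise Model and Error Functions:** Measurements $\gamma_{ij}\gamma_{ij}^T$, $ij\in E$, are *admissible* if $|\gamma_{ij}|=1$ and $|\gamma_{ij}-\gamma_{ij}^0|\le\epsilon$. Define $Q_{ij}$ and $L$ from them as above, so that $\|Q_{ij}-Q^0_{ij}\|\le\epsilon$. With $C^{ij}=(e_i-e_j)(e_i-e_j)^T\otimes I_d$, the SDR of [12] is
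$$\mathrm{OPT}=\min\big\{\operatorname{Tr}(LT):\ T\succeq0,\ \operatorname{Tr}(C^{ij}T)\ge1\ \ (ij\in E),\ \operatorname{Tr}((J\otimes I_d)T)=0\big\}.\tag{2.1}$$
Projection onto centered vectors changes neither the cost nor the edge constraints. We may therefore ignore the last constraint when constructing feasible points.

The minimum is attained. Indeed, an edge constraint whose matrix does not vanish on $\ker L$ can be met at no cost. The other edge constraints involve only the compression of $T$ to $(\ker L)^\perp$, where the cost is coercive.

We factor a feasible $T$ as $XX^T$, with centered columns and $d$-row blocks $X_i$. The edge constraints read $|X_i-X_j|\ge1$. We always write
$$X=ta^T+W,\qquad t^TW=0,\qquad s=|a|.$$
Let $T_0=tt^T/|t|^2$, and let $\hat t$ be a unit leading eigenvector of $T$, which is the rounded estimate. The errors are
$$\delta=\min_{\alpha\ge0}|\alpha T-T_0|,\qquad \mathrm{err}=\min_{\alpha\in\mathbb R}\frac{|\alpha\hat t-t|}{|t|},\qquad \mathcal E^2=1-\frac{\operatorname{Tr}(TT_0)}{\operatorname{Tr}T}=\frac{|W|^2}{|X|^2}.$$
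They satisfy
$$\mathrm{err}\le2\delta,\qquad \max\{\delta,\mathcal E^2\}\le\Big|\frac T{\operatorname{Tr}T}-T_0\Big|\le\sqrt2\,\mathcal E.\tag{2.2}$$
The last inequality is [12, Lemma B.1]. It follows by expanding the square and using $|T|\le\operatorname{Tr}T$. The lower bound $\mathcal E^2$ follows by pairing with $T_0$. For the first inequality, take the optimal $\alpha$. Some multiple of $\hat t\hat t^T$ is a best rank-one approximation of $\alpha T$, and hence is within $2\delta$ of $T_0$. Multiplying the difference by $I-\hat t\hat t^T$ gives the claim.

### 2.3. Stability for General Formations

Let $\ell_{\min}$ be the smallest edge length and $\kappa=|t|^2/\ell_{\min}^2$. Theorem 2.3 of [12] states that solutions of (2.1) satisfy
$$\delta\le\epsilon\Big[\alpha_1+\sqrt{\alpha_1^2+2\alpha_2}\Big],\qquad \alpha_1=\frac{\sqrt2m}\lambda,\quad\alpha_2=\Big(\frac{\kappa\sqrt d\,|L_G|}m+1\Big)\frac\Lambda\lambda.\tag{2.3}$$
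The bound given there for err is $\pi d(n-1)/2$ times larger. To state our first improvement, set
$$\bar\ell^2=\frac1m\sum_{ij\in E}\ell_{ij}^2,\qquad\rho=\frac{\bar\ell}{\ell_{\min}},\qquad v(r)=\frac1m\sum_{ij\in E:\ \ell_{ij}<r}\min\{\deg i,\deg j\}.$$

**Theorem 2.1 (General Stability).** *For a parallel rigid formation and admissible measurements, every solution of (2.1) satisfies*
$$\mathcal E\le\sqrt{\Lambda/\lambda}\ \inf_{r>0}\Big(\epsilon+\sqrt{\epsilon^2\bar\ell^2/r^2+v(r)}\Big)\le\epsilon(1+\rho)\sqrt{\Lambda/\lambda}.$$

*Proof.* For each edge shorter than $r$, select an endpoint of smaller degree. Add $I_d/d$ to the diagonal block of $r^{-2}tt^T$ at every selected vertex. The result is feasible. Since $|Q_{ij}(t_i-t_j)|\le\epsilon\ell_{ij}$, we obtain
$$\mathrm{OPT}\le m\big(\epsilon^2\bar\ell^2/r^2+v(r)\big).\tag{2.4}$$
For a solution $XX^T$, rigidity and the triangle inequality give
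$$\sqrt\lambda\,|W|\le\Big(\sum_{ij\in E}|Q^0_{ij}(X_i-X_j)|^2\Big)^{1/2}\le\sqrt{\mathrm{OPT}}+\epsilon\sqrt\Lambda\,|X|.\tag{2.5}$$
Summing the edge constraints gives $m\le\Lambda|X|^2$. Dividing (2.5) by $\sqrt\lambda|X|$ proves the first bound. The choice $r=\ell_{\min}$ proves the second. ∎

*Remark 1.* Theorem 2.1 implies (2.3). A rigid formation has no vertex of degree less than two, so $\lambda\le\Lambda\le n\le m$ and $\sqrt{2\Lambda/\lambda}\le\alpha_1$. Also $\rho^2\le\kappa\Lambda/m$, so $\rho^2\Lambda/\lambda\le\alpha_2$. By (2.2), rounding costs only a factor of $2$.

The next proposition shows that an error of order $\epsilon$ is unavoidable.

**Proposition 2.2 (Lower Bound).** *Let $\epsilon\le1$. For each parallel rigid $t$, there is a parallel rigid $t'$ whose exact lines are admissible for $t$ and for which $\sin\angle(t,t')\ge\epsilon/\sqrt{2d}$. On these data, any estimator has $\mathrm{err}\ge\epsilon/\sqrt{8d}$ for one of $t,t'$. The SDR has $\mathcal E=\mathrm{err}\ge\epsilon/\sqrt{2d}$ for $t$.*

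*Proof.* Rotate all locations by the angle $\epsilon$ in the plane of their two leading principal axes. Unit vectors move by at most $\epsilon$, and
$$\sin^2\angle(t,t')\ge1-\cos\angle(t,t')\ge\tfrac2d(1-\cos\epsilon)\ge\tfrac{\epsilon^2}{2d}.$$
The sine of the angle is a metric on lines, which gives the claim about estimators. By Theorem 2.1 at zero noise, the SDR returns a multiple of $t't'^T$. ∎

We also record a tightness criterion. It is an explicit instance of the familiar duality argument for exactness at low noise; see [3] for a general theory.

**Proposition 2.3 (Tightness).** *If $\epsilon(\sqrt\Lambda+\rho\sqrt{2m})<\sqrt\lambda$, every solution of (2.1) has rank one.*

*Proof.* We work on the space of centered vectors, where (2.1) is strictly feasible. Duality gives $y_{ij}\ge0$ with $\sum y_{ij}=\mathrm{OPT}\le\epsilon^2\rho^2m$, such that $S=L-\sum y_{ij}C^{ij}\succeq0$ and $ST=0$ for every solution $T$. For a centered unit vector $x\perp t$,
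$$x^TSx\ge(\sqrt\lambda-\epsilon\sqrt\Lambda)^2-2\,\mathrm{OPT}>0.$$
Hence $\dim\ker S\le1$. ∎

## 3. Stability for Random Formations

Let $d\ge3$, and let $\mu$ be a distribution on $\mathbb R^d$ with bounded density and bounded support. Draw $n$ locations independently from $\mu$ and center them. Independently, draw $G\sim G(n,p)$, where $p\le1/2$ or $p=1$. Put
$$D=np,\qquad\psi(k)=\begin{cases}\sqrt k,&p\le1/2,\\ k,&p=1,\end{cases}\qquad\chi=1+\psi(D\epsilon^d).$$
The noise may depend arbitrarily on the locations and the graph. One particular admissible choice is *independent noise*,
$$\gamma_{ij}=\gamma^0_{ij}\cos\epsilon+z_{ij}\sin\epsilon,$$
where the $z_{ij}$ are independent uniform unit vectors orthogonal to $\gamma_{ij}^0$.

**Theorem 3.1 (Sharp Stability of the SDR).** *For each $\beta\in(0,1)$ there are $c,C>0$, depending only on $\mu$ and $\beta$, with the following property. Let $n\ge C$, $D\ge C\log n$ and $0<\epsilon\le1$. With probability at least $1-\beta$, the formation is parallel rigid and the following statements hold.*

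*(i) With the supremum taken over all admissible measurements and all solutions of (2.1),*
$$c\min\{1,\epsilon^2\chi\}\le\sup\mathcal E^2\le C\min\{1,\epsilon^2\chi\}.$$

*(ii) If $\epsilon^2\chi\le c$, then for all admissible measurements, every solution $T$ satisfies*
$$\delta+\mathrm{err}\le C\epsilon\sqrt{\log2\chi},\qquad\frac{\lambda_{dn-1}(T)}{\lambda_{dn}(T)}\le C\epsilon^2\log2\chi.$$

*(iii) Suppose that $\epsilon\le c$ and $\chi\ge C$. Under independent noise, with conditional probability at least $1-1/n$, every solution satisfies*
$$\mathcal E^2\ge c\min\{1,\epsilon^2\chi\},\qquad\operatorname{rank}T\ge c\min\{\chi,\epsilon^{-2}\}.$$

*Proof.* See Appendix C.

*Remark 2.* In this model $\alpha_1\ge\sqrt2m/\Lambda\gtrsim n$, so (2.3) is informative only for $\epsilon\lesssim1/n$. For cameras in $\mathbb R^3$ with $D\asymp\log n$, part (ii) applies up to $\epsilon\asymp(\log n)^{-1/7}$. It gives the optimal error $O(\epsilon)$ up to $\epsilon\asymp(\log n)^{-1/3}$.

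*Remark 3.* The proof of (2.3) in [12] proceeds by bounding $|T/\operatorname{Tr}T-T_0|$. By (2.2) and part (i), the worst-case value of this quantity is small if and only if $\epsilon^2\chi$ is small.

*Remark 4.* If $1\ll\chi\ll\epsilon^{-2}$ and the noise is independent, solutions have rank at least $c\chi$. Nevertheless, their leading eigenvalue dominates and their leading eigenvector is accurate. In this model, that proves the persistence of the spectral gap observed in [12].

*Remark 5.* The factor $\chi$ is caused by the distance constraints. The argument for (2.5) shows that the least squares eigenvector has $\mathrm{err}\le2\epsilon\sqrt{\Lambda/\lambda}$, which is $O(\epsilon)$ on these well-conditioned formations.

## 4. Conclusion and Future Work

We have strengthened the stability theorem of [12] for all formations, and found the exact order of $\mathcal E$ for random ones. For $\delta$ and err, a factor $\sqrt{\log2\chi}$ separates our upper and lower bounds. We do not determine these two errors once $\epsilon^2\chi\gtrsim1$. The cases $d=2$, $1/2<p<1$, and unbounded $\mu$ are covered only by Section 2. The exact threshold for tightness also remains open.

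## Appendix A. Properties of Random Formations

From now on, $c,C>0$ depend only on $\mu$ and $\beta$, and may change from line to line. "Small" and "large" refer to thresholds with the same dependence. Tightening a threshold does not worsen constants already obtained. We assume that $n$ and $D/\log n$ are large and, in all lemmas, that $\epsilon$ is small.

An event is *typical* if it has probability at least $1-\beta/100$. We use fewer than $100$ such events, and none depends on the noise. By Markov's inequality, a nonnegative random variable is typically at most $C$ times its mean. References to regions of $\mathbb R^d$ concern the locations before centering.

Besides scalar concentration inequalities, we use two published results.

* **Bandeira–van Handel [1, Corollary 3.12 and Remark 3.13].** Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $1$, with variances summing to at most $\sigma^2$ in each row. Then its expected norm is at most $C(\sigma+\sqrt{\log n})$.
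* **Le–Levina–Vershynin [8, Theorem 2.1].** For $G(N,p)$ with $k=Np$, the following holds with probability at least $1-1/N$. If deleting the edges at some set of at most $10N/k$ vertices leaves maximum degree at most $2k$, then the new adjacency matrix satisfies $\|A'-\mathbb EA\|\le C\sqrt k$.

**Lemma A.1.** *Let $k=Np\ge1$ and $N'\le N$. One can mark vertices of $G(N',p)$, each with probability at most $C/k$, so that every set $S$ of unmarked vertices has induced adjacency matrix satisfying $\|A_S-pJ\|\le Ck/\psi(k)$.*

*Proof.* For $p=1$, mark nothing. Otherwise, add auxiliary random vertices to make $N'=N$. Mark the vertices of degree above $2k$. Each vertex has this property with probability at most $e^{-k/3}$. If there are more than $10N/k$ of them, or if the event in [8] fails, mark all vertices. This has probability at most $ke^{-k/3}+1/N\le C/k$. In the remaining case, apply [8] and pass to a principal submatrix. ∎

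Write $L=B-K$, where $B$ is block diagonal with blocks $B_i=\sum_jA_{ij}Q_{ij}$, and $K$ has blocks $A_{ij}Q_{ij}$. Similarly, write $L^0=B^0-K^0$. Let $\mathbf Q$ have blocks $Q^0_{ij}$ for all pairs, with $Q_{ii}^0=0$. Put
$$Z_i=B_i^0-p\sum_jQ^0_{ij},\qquad b_i=\lambda_1(B_i),\qquad F=\frac12\sum_ib_i.$$
Let $P_i$ be the projector onto a bottom eigenvector of $B_i$. The block diagonal matrix with blocks $P_i/2$ is feasible, so
$$\mathrm{OPT}\le F.\tag{A.1}$$
The operator distance between two line projectors is the sine of the angle between the lines. Consequently,
$$\|Q^0_{ij}-Q^0_{i'j'}\|\le\min\Big\{1,\frac{|t_i-t_{i'}|+|t_j-t_{j'}|}{\ell_{ij}}\Big\}.\tag{A.2}$$
Here and below, such a minimum is interpreted as $1$ when $i=j$.

**Lemma A.2.** *Typically, the following hold for all admissible measurements.*

*(a) $|t|^2\asymp n$, all degrees are at most $2D$, $\Lambda\le4D$, and $\sum_{ij\in E}\ell_{ij}^2\asymp nD$.*

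*(b) $\|A-pJ\|+\|K^0-p\mathbf Q\|\le CD/\psi(D)$, $\ \max_i\|Z_i\|\le C\sqrt{D\log n}$, and $\sum_i\|Z_i\|^2\le CnD$.*

*(c) $\sum_j\min\{1,x^2/\ell_{ij}^2\}\le C(nx^2+\log n)$ for all $i$ and all $x\ge0$.*

*(d) $\lambda\ge cD$, and $cD\le b_i\le2D$ for all $i$.*

*Proof.* Part (b) is immediate for $p=1$. Otherwise, condition on the locations. Apply [1] to $A-\mathbb EA$ and to the $d^2$ scalar coordinate matrices of $K^0-p\mathbf Q$. Apply Bernstein's inequality and a variance computation to the entries of $Z_i$.

The degrees are $D+O(\sqrt{D\log n})$, so (b) gives $\lambda_2(L_G)\ge D/2$. Together with the law of large numbers, this proves (a).

Chernoff's bound and a union bound over $i$ and dyadic radii give $\#\{j:\ell_{ij}\le r\}\le C(nr^d+\log n)$ for all $i,r$. Sum over dyadic shells from radius $x$ to the diameter of the support. Since $d\ge3$, this gives (c).

For (d) we propagate through triangles, an idea used in [5]. Choose $c$ so that typically at least half of all triples span a triangle of area at least $c$. Fix such a triple, say $\{1,2,3\}$. Every $t_j$ spans a triangle of area at least $c/3$ with two of its points, say $t_i$ and $t_{i'}$. Bounded support then gives
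$$Q^0_{ij}+Q^0_{i'j}\succeq c'I_d.\tag{A.3}$$
For $x\in\mathbb R^{dn}$, put $r_{ij}=|Q^0_{ij}(x_i-x_j)|$. Subtract a translation and a multiple of $t$ so that $x_1=0$ and $|x_2|=r_{12}$. Applying (A.3) first to $j=3$ and then to every $j$ yields
$$|x_j|\le C(r_{12}+r_{13}+r_{23}+r_{1j}+r_{2j}+r_{3j}).$$
Square, sum over $j$, and average over the chosen triples. The squared distance from $x$ to the span of $t$ and the translations is then at most $Cn^{-1}\sum_{i,j}r_{ij}^2$. Thus the complete formation has $\lambda\ge cn$. Averaging (A.3) also gives $\sum_iQ^0_{ij}\succeq cnI_d$.

By (b), $L^0$ is within $C\sqrt{D\log n}$ of $p$ times its complete-graph counterpart. Likewise, $B_i$ is within $C\sqrt{D\log n}+2\epsilon D$ of $p\sum_jQ_{ij}^0$. This proves (d). ∎

## Appendix B. Two Estimates of the Cost

We first show that adding a multiple of $tt^T$ allows the cost to drop below $F$. We then show that such a drop requires a large component along $t$.

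### B.1. A Feasible Point

**Lemma B.1.** *Let $h$ be small and $k=Dh^d$ large. Typically, for all admissible measurements,*
$$\mathrm{OPT}\le F-\frac{nD}{\psi(k)}\Big(c-\frac{C\epsilon^2}{h^2}\Big).$$

*Proof.* Take a ball of small fixed radius $r_0$ around a point of the support of $\mu$. Its mass $q$ satisfies $0<q\le Cr_0^d$. Let $U$ be the set of vertices in the ball. Typically, $\#U\ge nq/2$ and $U$ spans at most $CnDq^2$ edges. By (A.2) and Lemma A.2(b),(c),
$$\|B_i-B_{i'}\|\le CD\big(\epsilon+r_0+\sqrt{\log n/D}\big)\qquad(i,i'\in U).$$
Let $w$ be a unit bottom eigenvector of one of these blocks. For small $r_0$, Lemma A.2(d) gives
$$w^TB_iw\le(1+1/d)\,b_i\qquad(i\in U).\tag{B.1}$$

*A scalar coloring.* Consider the $2^d$ grids of cubes of side $2h$ with offsets in $\{0,h\}^d$. Every edge shorter than $h$ lies in a cube of one of them. Take $N=\lceil Cnh^d\rceil$, at least twice the expected population of any cube. Mark all vertices in cubes with more than $N$ points, and apply Lemma A.1 in the other cubes. By that lemma and Chebyshev's inequality, each vertex is marked in some grid with probability at most $C/k$.

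On the unmarked set $S$ of each cube, consider the matrix
$$\frac{\|A_S-pJ\|\,I-A_S+pJ}{1-p}\quad(p\le1/2),\qquad NI-J\quad(p=1).$$
It is positive semidefinite, equals $-1$ on edges, and has diagonal at most $C\psi(k)$. Extend these matrices by zero, sum them, and restrict to $U$. Multiply by $g=c/\psi(k)$, with $c$ small, and raise the diagonal to $1/2-g$. We obtain a matrix $Y\succeq0$ with $-2^dg\le Y_{ij}\le0$ on all edges in $U$. Moreover, $Y_{ij}\le-g$ on edges shorter than $h$ with unmarked endpoints.

*The block matrix.* Put $\sigma_{ij}=\operatorname{Tr}(P_iP_j)\in[0,1]$, and define
$$T_{ij}=Y_{ij}P_iP_j+g(\sigma_{ij}-1/d)\,ww^T\qquad(i,j\in U).$$
Set $T_{ii}=P_i/2$ for $i\notin U$, and set all remaining blocks to zero. Then $T\succeq0$, because $Y\succeq0$ and $\sigma_{ij}-1/d=\langle P_i-I_d/d,P_j-I_d/d\rangle$. On edges in $U$,
$$\operatorname{Tr}(C^{ij}T)=1-2\sigma_{ij}(Y_{ij}+g).$$
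The value is $1-g/d$ on edges leaving $U$, and $1$ on the other edges. Every constraint therefore fails by at most $2g$.

An edge shorter than $h$ can fail only if it has an endpoint in $U$ that is marked or lies within $h$ of the boundary of the ball. Typically there are at most $Cn(h+1/k)$ such vertices. Add $2gP_i$ to the diagonal block of each, and then add $2gh^{-2}tt^T$ to the whole matrix. All constraints now hold.

By (B.1), the original diagonal block at $i\in U$ costs at most $b_i/2-gb_i/d^2$. The original off-diagonal blocks cost at most $Cg$ per edge in $U$. The total cost is thus at most
$$F-g\,nD\big(cq-Cq^2-C(h+1/k)-C\epsilon^2/h^2\big).$$
Fix $r_0$ small enough that $Cq^2\le cq/4$. Taking $h$ and $1/k$ small relative to $q$ completes the proof. ∎

### B.2. Feasible Points Within Small Cells

Fix a small $h$ with $k=Dh^d\ge1$, and put
$$N=\lceil nh^d\rceil,\qquad\eta_0=1/\psi(k)+h^2.$$
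We will use the consequences
$$1/\psi(D)\le\min\{h,\eta_0\},\qquad 1/D\le h^2,\qquad\log n\le Cnh^2.$$

Following a standard device [13], order the locations along a space-filling curve $\phi$, defined on $[0,1]$, that covers the support and satisfies $|\phi(x)-\phi(y)|^d\le C|x-y|$. Divide them into consecutive groups of $N$. The $d$th powers of the group diameters sum to at most $C$.

Break each group of diameter above $h^{1/d}$, and the last incomplete group, into singletons. Mark their vertices. There are at most $CN/h\le Cnh^2$ of these. We call the resulting sets *cells*. If $h_i$ is the diameter of the cell of $i$, then
$$h_i\le h^{1/d},\qquad\frac1n\sum_ih_i^3\le Ch^3.\tag{B.2}$$
The cells depend only on the locations, so Lemma A.1 applies in each unbroken cell. Typically, at most $Cn\eta_0$ vertices are marked in total. We assume this event and that of Lemma A.2 for the rest of this appendix.

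Let $\Pi$ be the orthogonal projector that averages blocks within cells. For a feasible $T=XX^T$, define
$$V=X-\Pi X,\qquad\xi_i=|V_i|^2-\tfrac12,\qquad\eta=\eta_0+\frac1n\sum_i\xi_i^+.$$
In particular, $|V|^2\le n(1+\eta)$. Call $i$ *tame* if it is unmarked and $|V_i|\le1$. Let $V'$ retain the tame blocks of $V$, with zeros elsewhere, and put $V''=V-V'$.

**Lemma B.2.** *For every feasible $T$ and every unit vector $y$,*
$$|V''|^2\le Cn\eta,\qquad\sum_i\xi_i^-\le Cn\eta_0,\tag{B.3}$$
$$|Vy|_{(3/2)}\le C\sqrt\eta,\qquad\|V\|^2\le Cn\eta\log(2+1/\eta),\tag{B.4}$$
$$|V'V'^T|^2\le Cn^2\eta.\tag{B.5}$$

*Proof.* If $|V_i|>1$, then $|V_i|^2\le2\xi_i$. Together with the count of marked vertices, this bounds $|V''|^2$.

Let $S$ be a nonempty set of tame vertices in one cell, and let $Y=(\langle V_i,V_j\rangle)_{i,j\in S}$. Within a cell, $V_i-V_j=X_i-X_j$. The constraints therefore give
$$2Y_{ij}\le\xi_i+\xi_j\quad\text{on edges in }S.\tag{B.6}$$
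We have $\|A_S-pJ\|\le\nu$, where $\nu=CpN\eta_0$. Sum (B.6) over the edges, using $Y\succeq0$, $\operatorname{Tr}Y\le\#S$ and $|\xi_i|\le1/2$. This gives
$$p\Big|\sum_SV_i\Big|^2-\nu\,\#S\le\langle A_S,Y\rangle\le\mathbf 1^TA_S\,\xi\le p\,\#S\sum_S\xi_i+\frac\nu2\,\#S.$$
Divide by $p\,\#S$, sum over the at most $n/N$ unbroken cells, and apply Cauchy–Schwarz. For an arbitrary set $S$ of tame vertices, we get
$$\Big|\sum_SV_i\Big|^2\le\#S\,\Big(\sum_S\xi_i+Cn\eta_0\Big).\tag{B.7}$$
Take $S$ to be the tame vertices with $\xi_i<0$. Each marked vertex has $\xi_i^-\le1/2$, so this completes (B.3).

Next let $S$ consist of the $j$ tame vertices with the largest values of $|V_iy|$. For each of the $d$ coordinates, split $S$ according to the sign of that coordinate of $V_iy$, and apply (B.7) to both parts. We obtain $\sum_S|V_iy|\le C\sqrt{jn\eta}$. The $j$th largest value is thus at most $\min\{1,C\sqrt{n\eta/j}\}$. Summing the powers $3/2$ and $2$ of these bounds, and using (B.3) for $V''$, proves (B.4).

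Finally, let $S$ be all tame vertices of one cell. The matrix $\Phi_{ij}=Y_{ij}+Y_{ij}^2$ is positive semidefinite and has trace at most $2N$. Since $|Y_{ij}|\le1$, (B.6) gives $\Phi_{ij}\le2Y_{ij}^+\le\xi_i^++\xi_j^+$ on edges. Hence
$$p|Y|^2-2\nu N\le\langle A_S,\Phi\rangle\le2pN\sum_S\xi_i^++\nu N.$$
The matrix $Y$ is the sum of $d$ Gram matrices, one for each row of the blocks $V_i$, and each has Frobenius norm at most $|Y|$. It follows that
$$\Big|\sum_SV_i^TV_i\Big|^2\le d^2|Y|^2\le CN\Big(\sum_S\xi_i^++N\eta_0\Big).$$
Cauchy–Schwarz over the cells gives $|V'^TV'|^2\le Cn^2\eta$, which is (B.5). ∎

### B.3. A Lower Bound for the Cost

Put
$$\bar t=\Pi t,\qquad M=\Pi W,\qquad u=|M|/\sqrt n,\qquad\zeta=\max_i|(Lt)_i|/D.$$
The definitions and (B.2) give
$$X=\bar ta^T+M+V,\qquad W=M+V-(t-\bar t)a^T,\qquad|t-\bar t|_{(3)}\le Ch.\tag{B.8}$$

**Lemma B.3.** *For all admissible measurements and all feasible $T$,*
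$$\operatorname{Tr}(LT)\ge F+\tfrac12s^2\,t^TLt+nD\Big[c(u^2+\eta)-C\big(\eta_0+\epsilon^2+s^2(h^2+\zeta^2)\big)\Big].$$

*Proof.* Write $\omega=\epsilon+h$ and $\tau=\epsilon+h^{1/d}+\sqrt{\log n/D}$. Thus $\omega\le\tau$, and $\tau$ is small.

We first approximate $B$ and $K$ by matrices that are constant on cells. Let $\bar Q_{ij}$ be the blocks of $\Pi\mathbf Q\Pi$. Put $\bar K=p\Pi\mathbf Q\Pi$, and let $\bar B$ be block diagonal with blocks $\bar B_i=p\sum_j\bar Q_{ij}$. Then
$$\bar KV=0,\qquad\langle M,\bar BV\rangle=0.\tag{B.9}$$
By (A.2), $\|Q^0_{ij}-\bar Q_{ij}\|\le\min\{1,(h_i+h_j)/\ell_{ij}\}$. Lemma A.2(c) and (B.2) therefore imply
$$\sum_{i,j}\|Q^0_{ij}-\bar Q_{ij}\|^2\le Cn^2h^2,\qquad\max_i\sum_j\|Q^0_{ij}-\bar Q_{ij}\|^2\le Cnh^{2/d}.$$
Both $\|B-B^0\|$ and $\|K-K^0\|$ are at most $2\epsilon D$. Using Lemma A.2(b), we obtain
$$\begin{gathered}|p\mathbf Q-\bar K|\le CDh,\qquad\|K-\bar K\|\le CD\omega,\\ \sum_i\|B_i-\bar B_i\|^2\le CnD^2\omega^2,\qquad\|B-\bar B\|\le CD\tau.\end{gathered}\tag{B.10}$$

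We now estimate the six terms of
$$\operatorname{Tr}(LT)=s^2\bar t^TL\bar t+2(L\bar t)^T(M+V)a+\langle M,LM\rangle+2\langle M,LV\rangle+\langle V,BV\rangle-\langle V,KV\rangle.$$

*First term.* Since $0\preceq L\preceq4DI$, we have
$$\bar t^TL\bar t\ge\tfrac12t^TLt-CnDh^2.$$

*Second term.* The block norms in each row and column of $L$ sum to at most $4D$. Hence $|Lx|_{(3)}\le4D|x|_{(3)}$, and so $|L\bar t|_{(3)}\le CD(\zeta+h)$. Hölder's inequality and (B.4) give
$$|(L\bar t)^T(M+V)a|\le CnD\,s(\zeta+h)(u+\sqrt\eta).$$

*Third term.* The columns of $M$ are centered. Since $t^TW=0$, we have $t^TM=-(t-\bar t)^T(W-M)$. By (B.8), $|t^TM|^2/|t|^2\le Cnh^2(1+\eta+s^2)$. Now $\lambda\ge cD$ and $\|L-L^0\|\le4\epsilon D$ give
$$\langle M,LM\rangle\ge nD\big(cu^2-Ch^2(1+\eta+s^2)\big).$$

*Fourth term.* By (B.9),
$$\langle M,LV\rangle=\big\langle M,\ (B-\bar B)V'+(B-\bar B)V''-(K-\bar K)V\big\rangle.$$
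Using $|V_i'|\le1$, (B.3) and (B.10), we get
$$|\langle M,LV\rangle|\le CnD\,u(\omega+\tau\sqrt\eta).$$

*Fifth term.* Lemma A.2(d) and (B.3) give
$$\langle V,BV\rangle\ge F+\sum_ib_i\xi_i\ge F+nD(c\eta-C\eta_0).$$

*Sixth term.* By (B.9), we may replace $K$ with $K-\bar K$. The terms containing $V''$ contribute at most $CnD\omega(\sqrt\eta+\eta)$ in absolute value. For the remaining term, write
$$K-\bar K=(K^0-p\mathbf Q)+(p\mathbf Q-\bar K)+(K-K^0).$$
On $V'$, the first summand contributes at most $CnD\eta_0$, by Lemma A.2(b). The second contributes at most $CnDh\sqrt\eta$, by (B.5) and (B.10).

For the third summand, note that the matrix with entries $|V_i'V_j'^T|^2=\langle V_i'^TV_i',V_j'^TV_j'\rangle$ is positive semidefinite and has trace at most $n$. Therefore
$$\sum_{i,j}A_{ij}|V_i'V_j'^T|^2\le p|V'V'^T|^2+n\|A-pJ\|\le CnD\eta.$$
By Cauchy–Schwarz over the edges, this summand contributes at most $CnD\epsilon\sqrt\eta$, whatever the noise. Altogether,
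$$|\langle V,KV\rangle|\le CnD(\eta_0+\omega\sqrt\eta+\omega\eta).$$

Add the six estimates. Since $\tau$ is small, the terms $\tau u\sqrt\eta$, $h^2\eta$ and $\omega\eta$ are absorbed by $c(u^2+\eta)$. Young's inequality absorbs the other products at the cost of $C(\omega^2+s^2(\zeta+h)^2)$. Since $h^2\le\eta_0$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3.1

When few edges are shorter than $\epsilon$, a matching argument takes the place of Appendix B.

**Lemma C.1.** *There is a constant $k_0>0$ such that, if $D\epsilon^d\le k_0$, then typically $\mathcal E\le C\epsilon$ for all admissible measurements and all solutions.*

*Proof.* Let $m_x$ count the edges shorter than $x\le1$, and let $m_x'$ count the pairs of such edges that share a vertex. Then
$$\mathbb Em_x\asymp nDx^d,\qquad\mathbb Em'_x\le Cn(Dx^d)^2,\qquad\operatorname{Var}m_x\le\mathbb Em_x+2\mathbb Em_x'.$$
The upper bounds on the means use the bounded density. For the lower bound, partition the support into $O(x^{-d})$ sets of diameter less than $x$, and apply Cauchy–Schwarz to their masses.

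For a small constant $c_1$, put
$$r=\max\big\{(\epsilon^2/D)^{1/(d+2)},\ c_1(nD)^{-1/d}\big\},$$
so that $\epsilon^2/r^2\le Dr^d$. Typically $m_r\le Cn\epsilon^2/r^2$. If the first term attains the maximum, this is Markov's inequality. If the second does, typically $m_r=0$. Thus (2.4) gives $\mathrm{OPT}\le CnD\epsilon^2/r^2$. By (2.5) and Lemma A.2,
$$|W|^2\le Cn\epsilon^2(r^{-2}+s^2).\tag{C.1}$$

Put $R=\Theta r$ for a large constant $\Theta$, so that $nDR^d$ is large. Then take $k_0$ small and $n$ large, so that
$$DR^d=\Theta^d\max\{(D\epsilon^d)^{2/(d+2)},\,c_1^d/n\}$$
is small. By the inequalities of Chebyshev and Markov, the edges shorter than $R$ typically contain a matching of size at least $m_R-m_R'\ge cnDR^d$. Here $c$ does not depend on $\Theta$.

Suppose $s\le1/(2R)$. Feasibility forces $|W_i-W_j|\ge1/2$ on this matching, so $|W|^2\ge cnDR^d$. On the other hand, (C.1) gives $|W|^2\le CnDr^d$. For large $\Theta$ this is a contradiction. Hence $s>1/(2\Theta r)$, and (C.1) yields $\mathcal E^2\le|W|^2/(s^2|t|^2)\le C\epsilon^2$. ∎

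*Proof of Theorem 3.1.* Rigidity follows from Lemma A.2(d). Since $X$ is a rank-one perturbation of $W$ and $\|X\|\ge s|t|$, we have
$$\frac{\lambda_{dn-1}(T)}{\lambda_{dn}(T)}\le\theta^2,\qquad\theta:=\frac{\|W\|}{s|t|}.\tag{C.2}$$

*Upper bounds.* Since $\mathcal E\le1$, we may assume that $\epsilon^2\chi$, and hence $\epsilon$, is small. If $D\epsilon^d\le k_0$, then Lemma C.1, (2.2) and (C.2) give all the upper bounds.

Assume now that $D\epsilon^d>k_0$, so that $\psi(D\epsilon^d)\asymp\chi$. Lemma B.1, with $h$ a large constant multiple of $\epsilon$, gives
$$\mathrm{OPT}\le F-c_2nD/\chi.$$
Apply Lemma B.3 to a solution, at a second scale $h=\Theta\epsilon$. Every admissible noise has $\zeta\le C\epsilon$. Therefore
$$c(u^2+\eta)+\frac{c_2}\chi\le\frac C{\Theta^{d/2}\chi}+C\Theta^2\epsilon^2(1+s^2),$$
with constants independent of $\Theta$. Fix $\Theta$ large, and then require $\epsilon^2\chi$ to be small. We obtain
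$$u^2+\eta+1/\chi\le Cs^2\epsilon^2.\tag{C.3}$$

Insert (C.3) into the expression for $W$ in (B.8). Using $|V|^2\le n(1+\eta)$, (B.4) and $\eta\ge\eta_0\ge c/\chi$, we find
$$|W|^2\le Cns^2\epsilon^2\chi,\qquad\|W\|^2\le Cns^2\epsilon^2\log2\chi.$$
The first estimate proves the upper bound in (i). The second gives $\theta\le C\epsilon\sqrt{\log2\chi}$. Expanding $T=(ta^T+W)(ta^T+W)^T$ gives
$$\delta\le\Big|\frac T{s^2|t|^2}-T_0\Big|\le2\theta+\theta\,\frac{|W|}{s|t|}\le C\theta.$$
Together with (2.2) and (C.2), this proves (ii).

*Lower bounds.* Let $\epsilon$ be small and $\chi$ large. Under independent noise,
$$Q_{ij}\gamma^0_{ij}=\gamma^0_{ij}\sin^2\epsilon-z_{ij}\sin\epsilon\cos\epsilon,\qquad t^TLt=\sin^2\epsilon\sum_{ij\in E}\ell_{ij}^2\ge cnD\epsilon^2.$$
By Hoeffding's inequality, with conditional probability at least $1-1/n$,
$$\zeta\le C\epsilon\big(\epsilon+\sqrt{\log n/D}\big).$$
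Apply Lemma B.3 with $h$ a sufficiently small constant multiple of $\epsilon$. This is allowed because $\chi$ is large. The term $\frac12s^2t^TLt$ now dominates $CnDs^2(h^2+\zeta^2)$. By (A.1), every solution satisfies
$$s^2\epsilon^2+\eta\le C(1/\chi+\epsilon^2),$$
and the right side is small.

Consequently, (B.3) gives $|V|^2\ge|V'|^2\ge n/3$. By (B.8),
$$|W|\ge|W-\Pi W|\ge|V|-Csh\sqrt n\ge\sqrt n/2.$$
Using (B.5) for the rank, we conclude that
$$\mathcal E^{-2}=1+\frac{s^2|t|^2}{|W|^2}\le C\Big(1+\frac1{\epsilon^2\chi}\Big),\qquad\operatorname{rank}T\ge\operatorname{rank}V'\ge\frac{|V'|^4}{|V'V'^T|^2}\ge\frac c\eta.$$
This proves (iii), and with it the lower bound in (i) for small $\epsilon$ and large $\chi$. In all other cases $\min\{1,\epsilon^2\chi\}\le C\epsilon^2$, and Proposition 2.2 supplies the lower bound. ∎
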